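# The Price of a Wrong Arrow: Counting Causal Mechanisms across Contexts and Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal mechanisms recur across locations and time periods, it is natural to prefer the graph that needs the fewest distinct mechanisms. This presumes that a wrong graph cannot save mechanisms through coincidences among its conditionals. We ask how much such coincidences can save. We work with exact distributions, Gaussian noise and analytic regression functions, and assume that every combination of mechanisms occurs. Without any faithfulness assumption, we show that no graph that fits the data needs fewer mechanisms than the true one. If every variable changes, every wrong causal order needs strictly more.

The size of the gap is a sum-product problem. Reversing a covered edge whose endpoints have $n$ mechanisms each replaces $2n$ mechanisms by at least $4n-2$ in linear models, and this is attained. If no two mechanisms differ by a mere shift, the reversal needs $\Omega(n^{9/7})$. Yet the generic order $n^2$ is not a lower bound: using number fields of large degree, we construct, for infinitely many $n$, shift-free linear models whose reversal needs at most $n^{2-c}$. Finally, in linear models with $n$ mechanisms of distinct noise variance per variable, every wrong order of every graph has an excess of $\Omega(n\log n)$.

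## 1 Introduction

Many natural systems change, but they reuse a limited repertoire of behaviors. Suppose that precipitation follows one of $n$ distributions, depending on the climate of a catchment. Suppose also that runoff responds to precipitation in one of $n$ ways, depending on the season. A causal model describes all $n^2$ situations with $2n$ mechanisms. A model with the arrow reversed must list the distributions of runoff, and those of precipitation given runoff. For generic parameters there are $n^2$ of each.

SpaceTime (Mameche et al. 2025) turns this asymmetry into a method. For each variable, it groups datasets into *contexts* and time intervals into *regimes*, and it pays for one mechanism per context and regime. A graph that needs fewer groups is cheaper to describe.

The word "generic" hides a difficulty. A wrong graph chooses its own contexts and regimes, so it profits whenever two of its conditionals coincide. Equally spaced shifts in the mean already produce many such coincidences. Assuming that the *true* mechanisms are distinct does not exclude them, and neither does faithfulness within each dataset. This leads to our question.

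> *How few mechanisms can a wrong causal graph get away with?*

**Contributions.** We answer this at the population level, when all combinations of mechanisms occur.

- We prove a counting inequality for arbitrary graphs. It covers all analytic mechanisms with Gaussian noise, needs no faithfulness, and is tight up to a constant factor (Theorem 1).
- For the reversal of a covered edge, we find the exact minimum in linear models. For shift-free mechanisms, we show that the worst-case growth exponent is at least $9/7$ and strictly below $2$ (Theorem 2).
- For linear models with distinct noise variances, we extend superlinear growth to every wrong order (Theorem 3).

We also give a model in the same class where counting mechanisms finds the true direction, while the established approach of counting pairwise *changes* finds the wrong one.

## 2 Related Work

The idea that a wrong factorization mixes the parameters of independent mechanisms goes back at least to Janzing and Schölkopf (2010). Vario and LINC (Mameche, Kaltenpoth, and Vreeken 2022, 2023) use it in Minimum Description Length (MDL) scores that pay per distinct mechanism. SpaceTime extends these scores to time series and proves consistency under assumptions that include faithfulness. Ghassami et al. (2018) count parameter changes in linear models. Perry, von Kügelgen, and Schölkopf (2022) count changing conditionals over pairs of environments. They assume faithfulness to a graph augmented by the environment, which rules out the coincidences that we study.

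That changes can reveal causal directions is well established (Huang et al. 2020; Guo et al. 2023). Recently, Montagna and Locatello (2026) identified the graph from two auxiliary environments, assuming fixed structural functions, faithfulness and sufficient variability. Mazaheri, Zhang, and Uhler (2026) relax faithfulness using hard interventions. Independence of changes alone does not suffice, since Wishart-distributed precision matrices have independent parameters in every order (Geiger and Heckerman 2002). To our knowledge, no earlier work bounds the number of mechanisms of a wrong graph when its conditionals may coincide.

Our tools come from the sum-product problem (Erdős and Szemerédi 1983). The lower bounds use the proximity method of Solymosi and Zahl (2022). The upper bound uses the sets with which Bloom et al. (2026) disproved the sum-product conjecture over the reals, together with an absorption step that also appears in Roche-Newton, Schildkraut, and Warren (2026). What we add is the reduction from Bayes' rule to these problems, and a parametrization that makes both reversed conditionals collide at once.

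## 3 Theoretical Framework

We first describe the data, and then the assumptions on how they are generated.

### Problem Setting

We observe variables $X_1,\dots,X_m$ over time in several datasets. Let $W$ collect their lagged values within a fixed window. Changepoints cut time into segments, and a *cell* is a pair of a dataset and a segment. Each cell has a transition density $p(x\mid w)$ with respect to a fixed product of $\sigma$-finite measures. Data without lags correspond to empty $W$.

We identify functions that agree almost everywhere. A function *involves* $x_k$ if it is not equal to a function of the other variables.

### Causal Model

Let $G$ be the true window causal graph, whose instantaneous part is acyclic. We write $\mathrm{pa}(i)$ for all parents of $X_i$, including lagged ones. The *family* $\mathrm{fam}(i)$ consists of $i$ and its instantaneous parents. An order of $1,\dots,m$ is *causal* if instantaneous parents precede their children.

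**Assumption 1 (Recurring Mechanisms).** *In each cell, $p(x\mid w)=\prod_i\kappa_i(x_i\mid \mathrm{pa}(i))$. Each $\kappa_i$ belongs to a finite set $\mathcal M_i$ of strictly positive conditional densities, each of which involves every parent of $X_i$.*

We write $n_i=|\mathcal M_i|$, $\;n=\min_i n_i$ and $N^*=\sum_i n_i$.

**Assumption 2 (Independent Changes).** *Every tuple in $\mathcal M_1\times\dots\times\mathcal M_m$ occurs in some cell.*

This describes the limit of many datasets and segments. If all context and regime labels are drawn independently, from fixed distributions with full support, it holds eventually with probability one.

**Assumption 3 (Changes Reach All Parents).** *For distinct $\kappa,\tilde\kappa\in\mathcal M_i$, the ratio $\kappa/\tilde\kappa$ involves every instantaneous parent of $X_i$.*

The ratio always involves $x_i$ itself, since otherwise normalization would force it to equal one.

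Call a mechanism *analytic Gaussian* if it has the form $\mathcal N(f(\mathrm{pa}(i)),\sigma^2)$ with $f$ real analytic. Call it *linear* if $f$ is affine. The function spaces of the RBF, polynomial and linear kernels consist of analytic functions. For this class, Assumption 3 places no restriction on the parameters.

**Lemma 1.** *Under Assumption 1, analytic Gaussian mechanisms satisfy Assumption 3.*

We give all proofs in the Appendix.

## 4 Counting Mechanisms with Contexts and Regimes

### MDL as a Mechanism Count

A window graph $H$ *fits* if the transition density of every cell factorizes according to $H$. All fitting graphs can attain the same expected log-likelihood, so we compare their model costs.

**Definition 1 (Mechanism Count).** *For an order $\pi$ of $1,\dots,m$, let $n_j(\pi)$ be the number of distinct conditionals, across cells, of $X_j$ given $W$ and its predecessors in $\pi$. Put $N(\pi)=\sum_j n_j(\pi)$.*

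If $H$ fits and $\pi$ is a topological order of $H$, then $X_j$ has exactly $n_j(H):=n_j(\pi)$ distinct mechanisms in $H$. For causal orders, $N(\pi)=N^*$.

With contexts $\mathcal C_j$ and regimes $\mathcal R_j$, SpaceTime pays for $|\mathcal C_j||\mathcal R_j|\ge n_j(H)$ mechanisms. Equality holds when different context-regime pairs carry different mechanisms. Our lower bounds therefore apply to its count. Our constructions apply to it as well, by letting all changes occur across datasets.

### No Wrong Graph Is Cheaper

Let $e(\pi)$ be the number of variables that are not the $\pi$-last member of any family. This number is zero exactly when $\pi$ is causal.

**Theorem 1 (Counting Inequality).** *Let Assumptions 1–3 hold. Then every order $\pi$ satisfies*
$$N(\pi)\;\ge\;N^*+\frac{(n-1)^2}{2n-1}\,e(\pi).$$
*In particular, if $n\ge2$, the minimizers of $N$ are exactly the causal orders.*

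Individual variables can have fewer mechanisms in a wrong order than in the true one. The proof shows that other variables always make up for these savings.

In practice, a mechanism with more parents costs more bits. Ordinary faithfulness suffices to handle any such cost.

**Corollary 1 (Weighted Costs).** *Let Assumptions 1–3 hold with $n\ge2$. Suppose that at some time point, $(W,X)$ has a density that is faithful to the time-unrolled graph. Then for every positive, strictly increasing $\omega$, the true graph uniquely minimizes $\sum_j\omega(|\mathrm{pa}_H(j)|)\,n_j(H)$ among fitting graphs $H$.*

### The Price of a Reversed Edge

An instantaneous edge $X\to Y$ is *covered* if $X$ and $Y$ have the same other parents $Z$. Reversing it gives another fitting graph, in which only $P(Y\mid Z)$ and $P(X\mid Y,Z)$ are new. Let $N_{\mathrm{rev}}$ be the total number of distinct conditionals of these two kinds.

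Two mechanisms of $X$, or two of $Y$, are *shifts* of each other if they have the same noise variance and their regression functions differ by a function of $Z$ alone.

**Theorem 2 (Sum-Product Law).** *There is an absolute constant $c>0$ with the following properties. Let Assumptions 1 and 2 hold, and let the endpoints of a covered edge have $n$ analytic Gaussian mechanisms each.*

*(a) If the mechanisms are linear, then $N_{\mathrm{rev}}\ge4n-2$. This is attained for every $n$.*

*(b) If no two mechanisms of the same endpoint are shifts of each other, then $N_{\mathrm{rev}}\ge c\,n^{9/7}$.*

*(c) For infinitely many $n$, there is a two-variable linear model with zero intercepts, and hence without shifts, for which $N_{\mathrm{rev}}\le n^{2-c}$.*

To see where sums and products enter, let $X\sim\mathcal N(0,1/\alpha)$ and $Y=\sqrt{ts}\,X+\mathcal N(0,s)$. The reversed conditionals are
$$Y\sim\mathcal N\!\Big(0,\;s\big(1+\tfrac t\alpha\big)\Big),\qquad X\mid Y=y\;\sim\;\mathcal N\!\Big(\frac{\sqrt{t/s}\;y}{\alpha+t},\;\frac1{\alpha+t}\Big).\tag{1}$$
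Having few posteriors requires few sums $\alpha+t$. Having few marginals requires few values of an expression built from products and quotients. Part (b) says that these two demands conflict. Part (c) says that both counts can still fall polynomially below $n^2$ at the same time.

### The Price of a Wrong Order

A general order can reverse many edges, covered or not, and spread the extra mechanisms over many variables. We control this through the product of the counts.

**Theorem 3 (Arbitrary Orders).** *Let Assumptions 1 and 2 hold with linear mechanisms. Suppose that the mechanisms of each variable have pairwise distinct noise variances. Then every non-causal order satisfies*
$$\prod_j n_j(\pi)\;\ge\;c\sqrt n\,\prod_i n_i$$
*for an absolute constant $c>0$. If all $n_i$ equal $n$, then $N(\pi)\ge N^*+\frac12 n\log n-O(n)$, uniformly over all graphs.*

Thus, if each cell names its mechanisms with fixed-length codes, a wrong order costs at least $\frac12\log_2 n-O(1)$ extra bits per cell.

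## 5 Examples

Three models that can be computed exactly show the limits of these results.

### Case Study: Shifts in the Mean

Let $X\sim\mathcal N(k,1)$ and $Y=X+r+\mathcal N(0,1)$, with context $k$ and regime $r$ in $\{1,\dots,n\}$. The reversed conditionals are $\mathcal N(k+r,2)$ and $\mathcal N\big(\frac{y+k-r}2,\frac12\big)$. Each takes $2n-1$ values, which attains Theorem 2(a).

Reversing disjoint copies of this edge gives $N(\pi)=N^*+(2n-2)e(\pi)$. The gap in Theorem 1 is therefore tight up to a factor of six for all $n\ge 2$.

### Case Study: Counting Mechanisms or Counting Changes

Let $X\sim\mathcal N(\pm1,1)$ in two contexts, and let $\Psi$ be the distribution function of their equal mixture. Put $f(x)=\cos(2\pi\Psi(x))$, and let $Y=\pm f(X)+\mathcal N(0,1)$ in two regimes.

The function $f$ is analytic and even, so $f(X)$ has the same law in both contexts. This is also its law under the mixture, namely that of $\cos(2\pi U)$ for uniform $U$, which is symmetric. Hence $P(Y)$ is the same in all four cells, and $P(X\mid Y)$ differs between any two.

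| Score | True graph | Reversed graph |
|---|---|---|
| Distinct mechanisms | $2+2=4$ | $1+4=5$ |
| Changes over pairs of cells | $4+4=8$ | $0+6=6$ |

The pairwise score of Perry, von Kügelgen, and Schölkopf (2022) prefers the wrong graph, because their faithfulness assumption fails here. The mechanism count prefers the true graph, as Theorem 1 guarantees.

### Case Study: A Wrong Graph That Wins

Assumption 3 cannot be dropped. Let $X=(X',X'')$ and $Y=(Y',Y'')$ be pairs of signs, where $X'$ is uniform and the blocks $(X',Y')$, $X''$ and $Y''$ are independent. Let $Y'$ be a copy of $X'$ that is flipped independently with probability $\frac13$ or $\frac14$. Let $X''$ have one of two biases and $Y''$ one of three.

Assumptions 1 and 2 hold for $X\to Y$, and every cell is faithful. The true graph has $2+2\cdot3=8$ mechanisms. The reversed graph has only $3+2\cdot2=7$.

## 6 Conclusion

We studied how many mechanisms a wrong causal graph needs when mechanisms recur and change independently. For analytic Gaussian mechanisms, coincidences never make a wrong order cheaper. Across a covered edge, a linear price requires shifts. Without them, the worst-case exponent is at least $9/7$ and strictly below $2$.

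We did not determine this exponent. We also leave open whether every wrong order has a polynomially superlinear excess with an exponent independent of the graph. All our results concern exact distributions and need every combination of mechanisms. They give no finite-sample guarantee for a particular estimator.

## Appendix

We write $[\varphi]_j$ for the class of a function $\varphi$ modulo functions that do not involve $x_j$. These classes form a real vector space. Finite non-empty subsets of such a space satisfy the torsion-free Cauchy–Davenport inequality
$$|S+S'|\ge|S|+|S'|-1.\tag{2}$$
To see this, order the space compatibly with addition. Then walk from $\min S+\min S'$ to $\max S+\max S'$, increasing one summand at a time.

### A. Proof of Lemma 1

Let $\kappa=\mathcal N(f,\sigma^2)$ and $\tilde\kappa=\mathcal N(\tilde f,\tilde\sigma^2)$, and suppose that $\kappa/\tilde\kappa$ does not involve the parent $x_k$. Differentiate the log-ratio in $x_k$ and compare coefficients of $x_i$. This gives
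$$\partial_kf/\sigma^2=\partial_k\tilde f/\tilde\sigma^2=:h,\qquad h\cdot(f-\tilde f)=0 .$$
By Assumption 1, $h$ is non-zero on an open set. There $f=\tilde f$, so $f=\tilde f$ everywhere by analyticity. The first equation then gives $\sigma=\tilde\sigma$. ∎

### B. Proof of Theorem 1

Write $\prec$ for the order $\pi$, and $\mathrm{last}(i)$ for the last member of $\mathrm{fam}(i)$. As in bucket elimination (Dechter 1999), put $B_j=\{i:\mathrm{last}(i)=j\}$. Exactly $e=e(\pi)$ buckets are empty, so
$$\sum_{j:\,B_j\neq\emptyset}(|B_j|-1)=e.\tag{3}$$
If $e=0$, then $\mathrm{last}$ is a bijection with $\mathrm{last}(i)\succeq i$. It is therefore the identity, and $\pi$ is causal. The converse is clear.

**Step 1: A bound for each variable.** Let $\lambda_j$ be the conditional of $X_j$ given $W$ and its predecessors. The density of the variables up to $j$, given $W$, is
$$\prod_{\mathrm{last}(i)\prec j}\kappa_i\;\cdot\prod_{i\in B_j}\kappa_i\;\cdot\;I_j,\qquad I_j=\int\prod_{\mathrm{last}(i)\succ j}\kappa_i\;dx_{\succ j}.$$
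The factor $I_j$ is positive and finite almost everywhere. The first product does not involve $x_j$, so
$$[\log\lambda_j]_j=\sum_{i\in B_j}[\log\kappa_i]_j+[\log I_j]_j .$$
Fix the mechanisms outside $B_j$, which fixes $I_j$. For $i\in B_j$ we have $j\in\mathrm{fam}(i)$, so $\kappa\mapsto[\log\kappa]_j$ is injective on $\mathcal M_i$ by Assumption 3. Assumption 2 and (2) now give
$$n_j(\pi)\;\ge\;L_j:=1+\sum_{i\in B_j}(n_i-1).\tag{4}$$
Note that $\sum_jL_j=N^*$.

**Step 2: A bound for the product.** The tuple $(\lambda_j)_j$ determines the transition density, which determines $(\kappa_i)_i$. Hence $\prod_jn_j(\pi)\ge\prod_in_i$.

**Step 3: Combining the bounds.** Let $\theta=n^2/(2n-1)$, so that $1\le\theta\le n$. The function $uv/(u+v-1)$ is non-decreasing in each of $u,v\ge1$, so it is at least $\theta$ when $u,v\ge n$. By induction, every non-empty bucket satisfies $\prod_{i\in B_j}n_i\ge\theta^{|B_j|-1}L_j$. With Step 2 and (3), we obtain
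$$\prod_jn_j(\pi)\;\ge\;\theta^{e}\prod_{j:\,B_j\ne\emptyset}L_j.\tag{5}$$
We now use $u-v\ge v\log(u/v)$. For a non-empty bucket, $n_j(\pi)\ge L_j\ge\theta$, so
$$n_j(\pi)-L_j\ge\theta\log\big(n_j(\pi)/L_j\big).$$
For an empty bucket, $L_j=1$, so
$$n_j(\pi)-L_j\ge\theta\log\big(n_j(\pi)/\theta\big)+\theta-1.$$
Sum over $j$. By (5), the logarithms have a non-negative sum. Therefore $N(\pi)-N^*\ge e(\theta-1)=e\,(n-1)^2/(2n-1)$. ∎

### C. Proof of Corollary 1

Let $H$ fit, with topological order $\pi$. Form DAGs $G^+$ and $H^+$ on $(W,X)$ by adding the same complete DAG on $W$ to $G$ and $H$. Count the lagged variables as predecessors of every $X_j$.

Let $k$ be a predecessor of $j$ that is not its parent in $H$. Then $k$ and $j$ are independent given the other predecessors. By faithfulness, they are $d$-separated by this set in the unrolled graph.

The same holds in $G^+$. Indeed, the first lagged node on a path from $j$ is a non-collider or the endpoint $k$. An open path therefore contains no lagged node other than $k$, and would also be open in the unrolled graph. This has two consequences.

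*(i)* Let $i\in B_j$. Each member of $(\mathrm{pa}(i)\cup\{i\})\setminus\{j\}$ precedes $j$. It is either adjacent to $j$ or shares with $j$ the child $i$, which also precedes $j$. It is thus a parent of $j$ in $H$, and $|\mathrm{pa}_H(j)|\ge|\mathrm{pa}(i)|$.

*(ii)* By the intersection property of $d$-separation, in $G^+$ each node is separated from its remaining predecessors by its parents in $H^+$. Hence every $d$-separation of $H^+$ holds in $G^+$ (Verma and Pearl 1988). Chickering (2002, Theorem 4) shows that in this situation, $G^+$ can be turned into $H^+$ by edge additions and covered edge reversals. A covered reversal swaps two in-degrees, and the lagged nodes have the same in-degrees in both graphs. So $\sum_j\omega(|\mathrm{pa}_H(j)|)\ge\sum_i\omega(|\mathrm{pa}(i)|)$.

Now write $n_j(H)=1+\sum_{i\in B_j}(n_i-1)+(n_j(\pi)-L_j)$. Apply (ii), (i) and (4) to the three terms respectively. The cost of $H$ then exceeds that of $G$ by at least $\omega(0)(N(\pi)-N^*)$.

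If the costs are equal, $\pi$ is causal by Theorem 1. The conditionals of $H$ are then the true mechanisms, so $H$ contains $G$. Since $\omega$ is strictly increasing, $H=G$. ∎

### D. An Expansion Lemma

The following is a special case of Solymosi and Zahl (2022, Corollary 1.5). We include their argument, which is short for this polynomial.

**Lemma 2.** *Let $A,B\subset(0,\infty)$ have sizes $K,r\ge1$, and let $V=\{b+ab^2:a\in A,\,b\in B\}$. Then $|V|\ge\max(K,r)$ and $|V|\ge c\min\{(Kr)^{3/4},K^2,r^2\}$ for an absolute $c>0$.*

*Proof.* The first bound holds because $b+ab^2$ increases strictly in each argument. Put $k=\lfloor Kr/(4|V|)\rfloor$, which is at most $\min(K,r)$. If $k=0$, we are done.

Otherwise, split $A$ and $B$ into $k$ consecutive groups each, of sizes at most $2K/k$ and $2r/k$. This cuts $A\times B$ into $k^2$ boxes. Each level set of $b+ab^2$ is a decreasing curve, so it meets fewer than $2k$ boxes. There are thus at most $2k|V|\le Kr/2$ combinations of a value and a box. Hence at least $Kr/2$ ordered pairs of distinct points $(a,b),(a',b')$ share both. Each such pair has $b\neq b'$.

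Each pair is an incidence between the point $(a,a')$ and the line $x'=(b/b')^2x+(b-b')/b'^2$. Since $b\ne b'$, this line determines $(b,b')$. There are at most $2K^2/k$ such points and $2r^2/k$ such lines.

By Szemerédi and Trotter (1983), $P$ points and $L$ lines have $O((PL)^{2/3}+P+L)$ incidences. Therefore
$$Kr=O\big((Kr/k)^{4/3}+K^2/k+r^2/k\big),$$
which gives $k=O(\max\{(Kr)^{1/4},K/r,r/K\})$. The claim follows from $|V|\ge Kr/(8k)$. ∎

### E. Proof of Theorem 2(a) and (b)

All conditionals are continuous, so fixing $Z=z$ can only decrease the counts. By analyticity, we can choose $z$ so that:

- distinct mechanisms remain distinct;
- every regression function of $Y$ is non-constant in $x$;
- every difference of two such functions that involves $x$ remains non-constant in $x$.

At this $z$, write the mechanisms as $\mathcal N(\xi,a)$ for $X$ and $\mathcal N(f(x),b)$ for $Y$. Let $\nu$ be the marginal of $Y$ and $\lambda$ the posterior of $X$. We write $\#\nu$ and $\#\lambda$ for their numbers of distinct values. Up to a function of $y$,
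$$\log\lambda(x\mid y)=\frac{y f(x)}b-\frac{f(x)^2}{2b}-\frac{(x-\xi)^2}{2a}.\tag{6}$$
Put two mechanisms of $Y$ in the same *class* if their functions $f/b$ differ by a constant. By (6), $\lambda$ determines the class. By Lemma 1 and (2), as in Step 1 of Appendix B, a class of size $r$ yields at least $n+r-1$ posteriors.

**Part (a).** Write $f(x)=\beta x+\gamma$, with $\beta\ne0$. If there are at least two classes, then $\#\lambda\ge n+2(n-1)$. Varying only the mechanism of $X$ gives $\#\nu\ge n$, and we are done.

If there is one class, then $\#\lambda\ge2n-1$, and $\beta=qb$ for a fixed $q\neq0$. The variance and mean of $\nu$ are
$$(b+q^2b^2a,\;\;\gamma+qb\xi).$$
Order the mechanisms of $X$ lexicographically by $(a,q\xi)$, and those of $Y$ by $(b,\gamma)$. The displayed pair is lexicographically strictly increasing in each mechanism. The walk used for (2) then gives $\#\nu\ge2n-1$. The first example of Section 5 attains the bound.

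**Part (b).** Since there are no shifts, the $n$ variances $a$ are distinct. Let $r$ be the size of the largest class. There are at least $n/r$ classes, so
$$\#\lambda\ge n^2/r.\tag{7}$$
In the largest class, $f=bg+\gamma$ for one common non-constant function $g$. The $r$ variances $b$ in this class are distinct, again because there are no shifts.

If the $nr$ posteriors of this class are all distinct, then $\#\lambda\ge\max(n^2/r,\,nr)\ge n^{3/2}$, and we are done.

Otherwise two of them coincide. They come from different mechanisms of $Y$, so $b\ne b'$. By (6), the function $\frac12(b-b')g^2+(\gamma-\gamma')g$ is a polynomial of degree at most two. The same then holds for $(g+\gamma_0)^2$, for some constant $\gamma_0$. This polynomial is non-negative and non-constant, so it is quadratic with some leading coefficient $\rho>0$.

It follows that $|f(x)|=b\sqrt\rho\,|x|+O(1)$ for every member of the class. Hence, as $s\to\infty$,
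$$\log\mathbb E\cosh(sY)=\tfrac12bs^2+\log\mathbb E\cosh(sf(X))=\tfrac12(b+\rho ab^2)s^2+O(s).$$
So $\nu$ determines $b+\rho ab^2$. Since $r\le n$, Lemma 2 gives $\#\nu\ge c\min\{(nr)^{3/4},r^2\}$.

If $r\ge n^{5/7}$, this is at least $cn^{9/7}$. If $r<n^{5/7}$, then (7) gives $\#\lambda\ge n^{9/7}$. ∎

### F. Proof of Theorem 2(c)

We use the following facts from Bloom et al. (2026, Theorem 3.2 and Lemmas 3.1, 3.3 and 3.5). The first is due to Martinet (1978).

For an absolute constant $C_0$ and infinitely many $d\ge2$, there is a totally real number field of degree $d$ with discriminant $\Delta\le C_0^d$. Let $B^+(Q)$ be its algebraic integers whose conjugates all lie in $[-Q,Q]$. Let $B^\times(h)$ be its units whose conjugates all have absolute value in $[e^{-h},e^h]$. For $Q,h\ge1$,
$$\frac{Q^d}{\sqrt\Delta}\le|B^+(Q)|\le(2Q+1)^d,\qquad\frac{h^{d-1}}{\sqrt d\,\Delta}\le|B^\times(h)|\le10(5h+1)^{d-1}.$$

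We embed the field in $\mathbb R$. The symbols $\ll$ and $\asymp$ hide factors $C^d$, where $C$ is independent of $d$ and $h$.

**The sets.** Let $T$ be the positive half of $B^\times(h)$. Then $|T|\asymp h^{d-1}$. Since $T/T\subset B^\times(2h)$, we also have $|T/T|\ll|T|$.

Put $Q=\lceil e^{2h}\rceil$ and $P=2Q+B^+(Q)$. Then $|P|\asymp Q^d$, and all conjugates of elements of $P$ lie in $[Q,3Q]$. Let $A=TP$, which consists of positive numbers, and let $n=|A|$.

If $tp=t'p'$, then $t'/t=p/p'$ lies in $B^+(3)$. So each element of $A$ has at most $7^d$ representations, and $n\asymp|T|Q^d$.

The identity $tp+t'=t(p+t'/t)$ shows that $A+T\subset T\cdot B^+(4Q)$. Moreover, $T/A\subset(T/T)/P$. Therefore
$$|A+T|\ll n,\qquad|T/A|\ll n.\tag{8}$$

If $h$ exceeds an absolute constant, then $|T|^2\le n$. Let $S$ be a union of $k=\lceil n/|T|^2\rceil$ pairwise disjoint dilates of $T$ by positive reals. Then
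$$n\le|T||S|\le2n,\qquad|T/S|\le k|T/T|\ll|S|.\tag{9}$$

**The model.** Give $X$ the $n$ mechanisms $\mathcal N(0,1/\alpha)$ with $\alpha\in A$. Choose any $n$ pairs $(t,s)\in T\times S$, and give $Y$ the mechanisms $\mathcal N(\sqrt{ts}\,x,s)$. These are distinct and have zero intercepts.

By (1), the marginal of $Y$ is determined by $(s,t/\alpha)$, and the posterior by $(t/s,\alpha+t)$. With (8) and (9),
$$N_{\mathrm{rev}}\le|S||T/A|+|T/S||A+T|\ll|S|\,n\ll\frac{n^2}{h^{d-1}}.$$

Fix $h$ as a sufficiently large absolute constant. Then $N_{\mathrm{rev}}\le2^{-d}n^2$ and $2^d\le n\le C_1^d$ for an absolute $C_1$. Hence $N_{\mathrm{rev}}\le n^{2-c}$ with $c=\log2/\log C_1$, and $n\to\infty$ as $d\to\infty$. ∎

### G. Proof of Theorem 3

**Reduction to one variable and its children.** Let $j$ be the $\pi$-last variable that comes after one of its instantaneous children. The set $U$ of variables up to $j$ is then closed under instantaneous parents. Each $l\succ j$ lies in its own bucket $B_l$, so $n_l(\pi)\ge n_l$ by Lemma 1 and (4).

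Let $\mathrm{Ch}\ne\emptyset$ be the set of instantaneous children of $j$ in $U$. Let $O=U\setminus(\mathrm{Ch}\cup\{j\})$, and put
$$I=\int\kappa_j\prod_{i\in\mathrm{Ch}}\kappa_i\,dx_j .$$
Given $W$, the variables in $U\setminus\{j\}$ have density $I\cdot\prod_{i\in O}\kappa_i$. This density determines each $\kappa_i$ with $i\in O$, because $\mathrm{fam}(i)\subset U\setminus\{j\}$. It therefore also determines $I$. The density is in turn determined by $(\lambda_l)_{l\prec j}$, so
$$\prod_{l\prec j}n_l(\pi)\ge\#I\cdot\prod_{i\in O}n_i .$$
With $K=n_j\ge n$, it remains to show that
$$n_j(\pi)\cdot\#I\;\ge\;cK^{3/2}\prod_{i\in\mathrm{Ch}}n_i.\tag{10}$$

**Parameters.** Write $x=x_j$ and $y=(x_i)_{i\in\mathrm{Ch}}$, and hold all other variables fixed. Let $\alpha$ be the noise precision of $\kappa_j$, which takes $K$ distinct values.

The product $\prod_{i\in\mathrm{Ch}}\kappa_i$ is a Gaussian density in $y$, with some precision matrix $\Lambda$ and a mean of the form $\beta x+\text{const}$. Here $\beta\neq0$, because the causally first child has a non-zero coefficient on $x$. By uniqueness of the triangular factorization, $\Lambda$ determines the children's noise variances. It hence determines the tuple of their mechanisms.

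Put $q=\Lambda\beta\neq0$ and $t=q^\top\Lambda^{-1}q>0$. The quadratic part of $-2\log(\kappa_j\prod_{i\in\mathrm{Ch}}\kappa_i)$ is
$$(\alpha+t)x^2-2x\,q^\top y+y^\top\Lambda y .$$
So $\lambda_j$ determines $(q,\alpha+t)$, and $I$ determines the matrix $\Lambda-qq^\top/(\alpha+t)$.

**Grouping.** Put two tuples of child mechanisms in the same *group* if they have the same $q$ and their matrices $\Lambda$ differ by a multiple of $qq^\top$. By the Sherman–Morrison formula, adding $s\,qq^\top$ to $\Lambda$ adds $s$ to $1/t$. Thus $\Lambda_0=\Lambda-qq^\top/t$ is constant on a group, and the members of a group have distinct values of $t$. Moreover,
$$\Lambda-\frac{qq^\top}{\alpha+t}=\Lambda_0+\frac{qq^\top}{t+t^2/\alpha}.$$

For a group $\Gamma$ of size $r$, let $u_\Gamma$ and $v_\Gamma$ count the values of $\alpha+t$ and of $t+t^2/\alpha$. Then $u_\Gamma\ge\max(K,r)$. Lemma 2, applied to the values of $1/\alpha$ and of $t$, gives
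$$v_\Gamma\ge\begin{cases}K&\text{if } r\le\sqrt K,\\ c\sqrt K\,r&\text{if }\sqrt K\le r\le K,\\ cK^{3/2}&\text{if } r\ge K.\end{cases}$$
In each case, $u_\Gamma v_\Gamma\ge cK^{3/2}r$.

Different values of $q$ give different $\lambda_j$. For a fixed $q$, different groups give different $I$. Writing $\Gamma\sim q$ for the groups with a given $q$, we get
$$n_j(\pi)\cdot\#I\;\ge\;\sum_q\Big(\max_{\Gamma\sim q}u_\Gamma\Big)\sum_{\Gamma\sim q}v_\Gamma\;\ge\;\sum_\Gamma u_\Gamma v_\Gamma\;\ge\;cK^{3/2}\prod_{i\in\mathrm{Ch}}n_i .$$
This proves (10), and with it the product bound.

Finally, if all $n_i$ equal $n$, sum the inequality $n_j(\pi)\ge n+n\log(n_j(\pi)/n)$ over $j$. This gives $N(\pi)\ge N^*+n\log(c\sqrt n)$. ∎
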